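# Worst-case Loss of Tempo-based Neighbor Selection in Continuous-time Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting links can speed up a leader-follower network. Under the *following the slower neighbor* (FSN) rule of Pan, Shao, Mesbahi, Li and Xi, each agent measures its rate of change relative to each neighbor, called the relative tempo, and keeps the slower neighbors. This paper determines how much faster the best subnetwork can converge, for continuous-time, strongly connected networks of at most $n$ agents. The worst-case ratio is asymptotic to $4n^2/\pi^2$ on undirected networks and is infinite on directed ones. With unit edge weights and leader gains at least one, it is asymptotic to $(12/\pi^2)^{1/3}n^{2/3}$ and to $n\log\log n/\log n$, respectively. We then examine all deterministic rules, common to all agents, in which an agent selects once from its own gain, edge weights and limiting tempos. No such rule improves any of these ratios by more than a constant factor. As an extension, the $k$th power of a path is shown to uniquely minimize algebraic connectivity among $k$-trees of a given order.

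## 1. Introduction

The speed at which a diffusively coupled network tracks an external input is the smallest eigenvalue $\lambda$ of its perturbed, or grounded, Laplacian. This eigenvalue has been bounded in graph-theoretic terms [3] and optimized by leader selection [4].

It can also be raised by letting agents ignore some neighbors. The FSN rule was studied for undirected networks in [2] and for directed networks in [1]. It orients the network along a positive eigenvector, whose ratios the agents observe as relative tempos. The resulting rate satisfies $\lambda^{\rm FSN}\ge\lambda$ [1, 2], and $\lambda^{\rm FSN}\ge1$ for unit weights and gains [2].

The rule can be viewed as one step of the greedy row-replacement method for optimizing a Perron eigenvalue, described in [5]. The guarantees above do not compare this step with the best rate $\lambda^*$ available from neighbor selection, and we know of no published comparison. This leads to the question: *how much does FSN lose, and could a better use of the same data avoid the loss?*

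*Contributions.* The *loss* of a rule on a class of networks is the supremum of $\lambda^*$ divided by the rate the rule achieves. A *tempo rule* is a deterministic rule, common to all agents, that uses only an agent's own gain, edge weights and limiting tempos. *Unit-weight* means that edges have weight one and nonzero gains are at least one. For continuous-time, strongly connected networks of at most $n$ agents, with $n$ large, we prove the following.

| Networks | Loss of FSN | Loss of every tempo rule |
|---|---|---|
| undirected | $(4/\pi^2+o(1))\,n^2$ | $\ge n^2/32$ |
| unit-weight undirected | $((12/\pi^2)^{1/3}+o(1))\,n^{2/3}$ | $\ge n^{2/3}/4$ |
| unit-weight directed | $(1+o(1))\,\dfrac{n\log\log n}{\log n}$ | $\ge(\frac13-o(1))\,\dfrac{n\log\log n}{\log n}$ |
| directed | $\infty$ | $\infty$ |

The middle column gives, with sharp leading constants, the largest factor by which the rate obtained in [1, 2] can be improved. The last column shows that FSN is nevertheless worst-case optimal among tempo rules, up to a constant factor.

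The undirected upper bounds rest on a rearrangement inequality that compares a network with a power of a path. Comparison with a path goes back to Fiedler [6], and rearrangement is an established route to discrete Faber–Krahn inequalities [7]. The bounds for tempo rules use the indistinguishability method for anonymous networks [8].

Preliminaries are collected in §2, and §3 proves the last row of the table. Undirected and directed networks are treated in §4 and §5. The extension to algebraic connectivity is in §6, and §7 concludes.

## 2. Preliminaries

### 2.1. Notation

Write $x_+=\max\{x,0\}$, and let
$$\kappa=\frac{\log n}{\log\log n},\qquad \mu_p=4\sin^2\frac{\pi}{4p+2}.$$
The sequence $\mu_p$ decreases, and $\mu_p\sim\pi^2/(4p^2)$. The smallest real part of an eigenvalue of $A$ is denoted by $\lambda_1(A)$. We use the Perron–Frobenius theory in the following form.

**Lemma 1** ([9, Chapter 8]). *Let $A$ be a real square matrix with nonpositive off-diagonal entries. Then $\lambda_1(A)$ is an eigenvalue with a nonnegative eigenvector, and:*

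1. *If $f>0$ and $Af\ge af$, then $\lambda_1(A)\ge a$.*
2. *If $f\ge0$, $f\neq0$, and $(Af)_i\le af_i$ whenever $f_i>0$, then $\lambda_1(A)\le a$.*
3. *If $A$ is irreducible, it has only one nonnegative eigenvector up to scaling, and this vector is positive.*

### 2.2. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a weighted directed graph without loops. If $w_{ij}>0$, then agent $i$ *listens to* $j$, and $j$ is a *neighbor* of $i$. The graph is undirected if $W$ is symmetric. The path power $P_n^r$ is the simple graph on $\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when $1\le|i-j|\le r$.

### 2.3. Leader-follower Networks

A *network* is a strongly connected graph with gains $\delta_i\ge0$, not all zero. Agents with positive gain are leaders. As in [1], the tracking error obeys $\dot e=-L_Be$, where
$$(L_Bf)_i=\delta_if_i+\sum_jw_{ij}(f_i-f_j).$$
The rate $\lambda=\lambda_1(L_B)$ is positive [1, Lemma 1]. Its positive eigenvector is denoted by $v$. The *relative tempo* $v_i/v_j$ is the limit of $|\dot e_i|/|\dot e_j|$ for generic initial states [1, Theorem 3].

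For example, take the unit-weight path on $p$ agents whose only gain is $\delta_1=1$. It has $\lambda=\mu_p$ and $v_k=\sin\frac{k\pi}{2p+1}$, an expression that takes equal values at $k=p$ and $k=p+1$. Hence
$$\sum_{k=1}^p(g_k-g_{k-1})^2\ge\mu_p\sum_{k=1}^pg_k^2\qquad\text{whenever }g_0=0.\tag{1}$$

A *reduced network* has the same gains and weights $0\le\bar w_{ij}\le w_{ij}$. It need not be undirected or strongly connected. Its rate is $\lambda_1$ of its perturbed Laplacian, and $\lambda^*$ is the largest such rate. The FSN network retains $w_{ij}$ if $v_i>v_j$ and deletes it otherwise.

**Definition 1** (Tempo rule). The *view* of agent $i$ consists of $\delta_i$ and the lexicographically sorted list of the pairs $(w_{ij},v_i/v_j)$ over its neighbors, with ties broken arbitrarily. A *tempo rule* $R$ is a map from views to lists of retained weights, applied once by every agent. It may depend on $n$ and on the class of networks. If $\lambda^R$ is the resulting rate, the *loss* of $R$ on a class is $\sup\lambda^*/\lambda^R$, taken over its members with at most $n$ agents.

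FSN is a tempo rule. Call an ordering $\prec$ of the agents an *$r$-ordering* if $\delta_i+\sum_{j\prec i}w_{ij}\ge r$ for all $i$. Such orderings also occur in bootstrap percolation and resilient estimation [10]. The next lemma is a standard greedy peeling argument.

**Lemma 2.** *The rate $\lambda^*$ is the largest $r$ for which an $r$-ordering exists. It is attained by deleting edges.*

*Proof.* Given an $r$-ordering, let each agent keep its earlier neighbors. The resulting matrix is triangular with diagonal entries at least $r$.

Conversely, apply Lemma 1(2) to any reduced network and the indicator of a nonempty set $S$. This gives
$$\lambda^*\le\max_{i\in S}\Big(\delta_i+\sum_{j\notin S}w_{ij}\Big).$$
Start from $S=\mathcal V$ and repeatedly remove a maximizing agent. The order of removal is a $\lambda^*$-ordering. ∎

Part 1 of the next lemma restates the guarantees of [1, 2] for arbitrary gains.

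**Lemma 3.**

1. *One has $\lambda^{\rm FSN}\ge\lambda$. In a unit-weight network, also $\lambda^{\rm FSN}\ge1$.*
2. *Suppose $\delta_y>\lambda$ and $v$ is constant on the neighbors of $y$. Then $v_y$ is smaller than this constant, and $\lambda^{\rm FSN}\le\delta_y$.*

*Proof.* Sorting by $v$ makes the FSN matrix triangular, with diagonal entries $b_i=\delta_i+\sum_{j:v_j<v_i}w_{ij}$. We have $\lambda v_i=(L_Bv)_i\le b_iv_i$. In a unit-weight network, a positive $b_i$ is at least one.

In part 2, $\sum_jw_{yj}(v_y-v_j)=(\lambda-\delta_y)v_y<0$. So $y$ keeps no neighbor and $b_y=\delta_y$. ∎

**Remark 1.** Lemma 2 gives $\lambda^*\le\max_i\delta_i$. Thus FSN is optimal when all weights and all nonzero gains equal one, as in the continuous-time example of [1, §7.1]. In a unit-weight network, a loss requires a gain larger than one.

## 3. A Motivational Example

Fix $M>2$ and a tempo rule. We give two networks that look the same to an agent $y$ but call for opposite decisions.

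The first has agents $y,z$, with $\delta_y=1$, $\delta_z=0$, $w_{yz}=M$ and $w_{zy}=1$. Here $\lambda^*\ge1$. If $y$ retains weight $b$, the reduced matrix has determinant at most $1$ and an eigenvalue at least $1+b$. Its rate is therefore at most $1/(1+b)$. In particular, the original rate $\alpha$ is less than one. The tempo seen by $y$ is $M/(M+1-\alpha)$.

The second has agents $y,z,c$. Set
$$v_z=1,\qquad v_y=\frac M{M+1-\alpha},\qquad v_c=1-\frac\alpha M.$$
The nonzero gains and weights are $\delta_y=w_{cy}=1$, $\delta_c=w_{yz}=w_{zc}=M$, and
$$w_{cz}=\frac M\alpha\big((M+1-\alpha)v_c-v_y\big)>0.$$
Substitution gives $L_Bv=\alpha v$. So $y$ has the same view as before and retains the same weight $b$. By Lemma 1(2) applied to the indicator of $y$, the reduced rate is at most $1+b$. The ordering $c,z,y$ shows that $\lambda^*\ge M$.

The loss is thus at least $\max\{1+b,\,M/(1+b)\}\ge\sqrt M$. Since $M$ is arbitrary, *every tempo rule has infinite loss on directed networks for $n\ge3$.*

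## 4. Undirected Leader-follower Networks

We first show that a large $\lambda^*$ forces a lower bound on the original rate.

**Lemma 4** (Rearrangement). *Consider an undirected network with $N\le n$ agents. Let $f\ge0$ have sorted entries $g_1\le\dots\le g_N$, and put $g_k=0$ for $k\le0$. Then*
$$f^\top L_Bf\ge\lambda^*\sum_{k=1}^N(g_k-g_{k-1})^2,\qquad\text{and}\qquad\lambda\ge\lambda^*\mu_n.\tag{2}$$
*If the network is unit-weight and $r\le\lambda^*$ is a positive integer, then*
$$f^\top L_Bf\ge\sum_{s=1}^r\sum_{k=1}^N(g_k-g_{k-s})^2,\qquad\text{and}\qquad\lambda\ge\beta(r):=\sum_{s=1}^r\mu_{\lceil n/s\rceil}.\tag{3}$$

*Proof.* For $0\le\sigma<\tau$, let $H=\{i:f_i>\tau\}$ and $K=\{i:f_i\le\sigma\}$. Let $m$ count the remaining agents. For $b\le a$, the number $(a-b)^2$ is twice the area of $\{(\sigma,\tau):b\le\sigma<\tau<a\}$. Therefore
$$f^\top L_Bf=2\iint_{0\le\sigma<\tau}\ \sum_{i\in H}\Big(\delta_i+\sum_{j\in K}w_{ij}\Big)\,d\sigma\,d\tau.\tag{4}$$

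The double sum in (3) has the same representation, with an integrand that counts the pairs $(k,s)$ with $g_{k-s}\le\sigma$ and $g_k>\tau$. Such a pair has $k=|K|+m+p$ with $1\le p\le|H|$, and $m+p\le s\le r$. The count is thus
$$\sum_{p=1}^{|H|}(r-m-p+1)_+.\tag{5}$$

In the unit-weight case, fix an $r$-ordering. The $p$th agent of $H$ in this ordering has at most $p-1+m$ earlier neighbors outside $K$. It contributes at least $(r-m-p+1)_+$ to the integrand of (4). This proves the first inequality in (3).

For $r=1$, the count (5) is one if $m=0$ and $H\neq\emptyset$, and zero otherwise. In the former case, with arbitrary weights, the first agent of $H$ in a $\lambda^*$-ordering contributes at least $\lambda^*$. This proves the first inequality in (2).

For the eigenvalue bounds, take $f=v$ and use (1). In (3), apply (1) to each residue class modulo $s$, which has at most $\lceil n/s\rceil$ elements. ∎

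**Remark 2.** The double sum in (3) is the quadratic form of $P_N^r$ with gains $\delta_k=(r-k+1)_+$. This network therefore minimizes $\lambda$ among all unit-weight undirected networks with $N$ agents and $\lambda^*\ge r$.

### 4.1. Convergence Rate Analysis of FSN Networks

**Theorem 1** (Loss of FSN).

1. *On undirected networks, for $n\ge3$, the loss of FSN lies between $1/\mu_{n-1}$ and $1/\mu_n$.*
2. *On unit-weight undirected networks, it is $(1+o(1))(12n^2/\pi^2)^{1/3}$.*

*Proof.* **Part 1.** The upper bound follows from (2) and Lemma 3.

For the lower bound, take the path on $n$ agents with edge weights one, whose only gains are $\delta_1=1$ and $\delta_n=\gamma>\mu_{n-1}$. Then $\lambda^*\ge1$. The vector $f_k=\sin\frac{k\pi}{2n-1}$ has $f_n=f_{n-1}$, so
$$f^\top L_Bf=\mu_{n-1}\sum_{k<n}f_k^2+\gamma f_n^2<\gamma\|f\|^2.$$
Hence $\lambda<\gamma$, and Lemma 3(2) gives $\lambda^{\rm FSN}\le\gamma$. Now let $\gamma\downarrow\mu_{n-1}$.

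**Part 2, upper bound.** Let $r_0=\lceil(12n^2/\pi^2)^{1/3}\rceil$. Since $n/r_0\to\infty$,
$$\beta(r_0)=(1+o(1))\sum_{s=1}^{r_0}\frac{\pi^2s^2}{4n^2}=1+o(1).$$
If $\lambda^*<r_0$, then $\lambda^*/\lambda^{\rm FSN}<r_0$ by Lemma 3. Otherwise, put $r=\lfloor\lambda^*\rfloor$. The terms of $\beta$ are nondecreasing in $s$, so $\beta(r)/r\ge\beta(r_0)/r_0$. By (3),
$$\frac{\lambda^*}{\lambda^{\rm FSN}}\le\frac{r+1}{\beta(r)}\le\frac{r_0+1}{\beta(r_0)}=(1+o(1))r_0.$$

**Part 2, lower bound.** Fix $0<\varepsilon<1$, and put $r=\lfloor(1-\varepsilon)r_0\rfloor$ and $N=n-r-1$. Start from $P_N^r$. Add a set $T$ of $r$ agents, each adjacent to $N-r+1,\dots,N$, and one agent $y$ adjacent to all of $T$. The leaders are $1,\dots,r$, with gain $r$, and $y$, with gain $1$.

The ordering $1,\dots,N,T,y$ gives $\lambda^*\ge r$. By symmetry, $v$ is constant on $T$.

Let $f_k=\sin\frac{\pi(k-r)_+}{2n}$ for $k\le N$, and let $f=f_N$ on $T\cup\{y\}$. Then
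$$\|f\|^2=\Big(\frac12+o(1)\Big)n,\qquad\sum_{k=2}^N(f_k-f_{k-1})^2\le2n\sin^2\frac\pi{4n}\le\frac{\pi^2}{8n}.$$
By Cauchy–Schwarz, the edges $\{k-s,k\}$ with a given $s$ contribute at most $s^2\pi^2/(8n)$ to $f^\top L_Bf$. The edges at $T$ contribute $O(r^4/n^2)=o(n)$, and the gains contribute at most one. Consequently
$$\lambda\le\frac{\pi^2r^3}{12n^2}+o(1)=(1-\varepsilon)^3+o(1).$$
For large $n$, Lemma 3(2) gives $\lambda^{\rm FSN}\le1$, so the loss is at least $r$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### 4.2. Limits of Distributed Neighbor Selection

The next construction contains a long segment that looks the same from both ends. The optimal selection orients it in one direction, but a tempo rule must treat its two halves as mirror images.

**Theorem 2** (Loss of tempo rules). *For all sufficiently large $n$, every tempo rule has loss at least $n^2/32$ on undirected networks, and at least $n^{2/3}/4$ on unit-weight undirected networks.*

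*Proof.* **The network.** Let $\ell\ge3$ and $\mu=\mu_\ell$. Let $L$ be the Laplacian of the path on $\{1,\dots,3\ell\}$. For $\eta>0$, define
$$h_k=\begin{cases}\sin\frac{k\pi}{2\ell+1},&k\le\ell,\\[2pt] c\,\big(1+\eta(k-2\ell-\tfrac12)^2\big),&k>\ell,\end{cases}\qquad\gamma_k=\mu-\frac{(Lh)_k}{h_k},$$
where $c$ is chosen so that $h_{\ell+1}=h_\ell$. Then $\gamma_1=1$ and $\gamma_2=\dots=\gamma_\ell=0$. For $k>\ell$, we have $\gamma_k\to\mu$ as $\eta\to0$. Fix $\eta$ so that $|\gamma_k-\mu|\le\mu/\ell$ for all $k>\ell$.

Replace vertex $k$ by a block $B_k$ of $r$ agents with gain $r\gamma_k$. Join consecutive blocks completely by edges of weight one. The vector equal to $h_k$ on $B_k$ is a positive eigenvector, so it is $v$. Ordering the blocks by index gives $\lambda^*\ge r$.

**The decisions of the rule.** Put $k'=4\ell+1-k$. Then $h_{k'}=h_k$ for $\ell<k\le3\ell$.

Let $\ell+2\le k\le3\ell-1$. All agents of $B_k\cup B_{k'}$ have the same view. Also $h_{k-1}\ne h_{k+1}$, so the two adjacent blocks have different tempos. Every agent of $B_k$ therefore retains the same total weights $a_k$ toward $B_{k-1}$ and $b_k$ toward $B_{k+1}$, and
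$$0\le a_k,b_k\le r,\qquad a_{k'}=b_k.\tag{6}$$
Define $a_{3\ell}$ in the same way, and set $b_{3\ell}=0$.

Let $A$ be the matrix indexed by $\ell+2,\dots,3\ell$ with
$$(Af)_k=r\gamma_kf_k+a_k(f_k-f_{k-1})+b_k(f_k-f_{k+1}),\qquad f_{\ell+1}=0.$$
Extend a nonnegative eigenvector for $\lambda_1(A)$ to be constant on these blocks and zero on the others. Lemma 1(2) gives $\lambda^R\le\lambda_1(A)$.

**The reduced rate.** To bound $\lambda_1(A)$, we may assume by continuity that all $a_k$ and $b_k$ other than $b_{3\ell}$ are positive. Indeed, replacing their zeros by one small number preserves (6).

Choose positive numbers $\omega_k$ with $\omega_{k+1}a_{k+1}=\omega_kb_k$. Then $A$ is self-adjoint for the inner product with weights $\omega_k$, and its quadratic form is
$$\sum_k\omega_k\big(r\gamma_kf_k^2+a_k(f_k-f_{k-1})^2\big).$$
By (6), $\omega_{2\ell+1}=\omega_{2\ell}$. For $\ell+2\le k<2\ell$, it also gives
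$$\frac{\omega_{k'}}{\omega_{k'-1}}=\frac{a_{k+1}}{b_k}=\frac{\omega_k}{\omega_{k+1}}.$$
Hence $\omega_{k'}=\omega_k$ for $\ell+2\le k\le2\ell$.

Take $f_k=\min\{1,(k-\ell-1)/(\ell-1)\}$. Its increments are $1/(\ell-1)$ for $\ell+2\le k\le2\ell$ and zero afterwards. It equals one at the mirror images of these indices. The Rayleigh quotient thus yields
$$\lambda^R\le r\Big(\big(1+\tfrac1\ell\big)\mu+\frac1{(\ell-1)^2}\Big),\qquad\text{so}\qquad\frac{\lambda^*}{\lambda^R}\ge\frac{(1-o(1))\,\ell^2}{1+\pi^2/4}.$$

**The parameters.** For the first claim, take $r=1$ and $\ell=\lfloor n/3\rfloor$, and note that $9(1+\pi^2/4)<32$.

For the second, take $r=\lceil1/((1-1/\ell)\mu)\rceil\sim4\ell^2/\pi^2$, which makes every nonzero gain at least one. The largest $\ell$ with $3\ell r\le n$ is asymptotic to $(\pi^2n/12)^{1/3}$. Finally, $(\pi^2/12)^{2/3}/(1+\pi^2/4)=0.253\ldots>1/4$. ∎

## 5. Directed Leader-follower Networks

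By §3, a finite loss on directed networks requires a restriction on the weights. We now give parallel results for the unit-weight class. The first lemma takes the place of Lemma 4.

**Lemma 5.** *Consider a unit-weight network with at most $n$ agents and $r=\lambda^*\le2n$. For $0<\varepsilon<1$, put*
$$a=\frac{\varepsilon r}{4n},\qquad m=\Big\lceil\frac n{(1-\varepsilon)r}\Big\rceil.$$
*Then $\lambda\ge na^m$.*

*Proof.* Number the agents by an $r$-ordering. Put $s=\lceil(1-\varepsilon)r\rceil$ and $f_k=1-a^{\lceil k/s\rceil}$. Since $a\le1/2$, we have $0<f_k<1$.

Fix $k$, and let $q=\lceil k/s\rceil\le m$. The gain of $k$ and its edges to agents $j\le k-s$ have total weight at least $r-(s-1)\ge\varepsilon r$. Each unit of this weight contributes at least $a^{q-1}-a^q\ge a^{q-1}/2$ to $(L_Bf)_k$. Every other neighbor contributes at least $-a^q$. Thus
$$(L_Bf)_k\ge\tfrac12\varepsilon ra^{q-1}-na^q=na^q\ge na^mf_k,$$
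and Lemma 1(1) applies. ∎

The second lemma constructs networks with a large optimal rate and a prescribed original rate.

**Lemma 6.** *Let $t>r\ge2$ be integers, and let $0<\alpha<1$. There is a unit-weight network $\mathcal A(t,r,\alpha)$ with $\lambda=\alpha$, with $\lambda^*\ge r-1$, and with at most*
$$t+1+r\Big(1+\frac{\log(r/\alpha)}{\log(t/r)}\Big)\tag{7}$$
*agents. It has an agent $y$ with gain one and exactly $r$ neighbors, whose tempo relative to each of them is $r/(r+1-\alpha)$.*

*Proof.* Set $z_1=\alpha/r$. As long as $z_k<1$, set
$$z_{k+1}=z_k+\frac{tz_k+\alpha(1-z_k)}r.$$
Since $z_{k+1}\ge(t/r)z_k$, there is an $m\le1+\log(r/\alpha)/\log(t/r)$ with $z_m<1\le z_{m+1}$.

Take a set $T$ of $t$ agents, blocks $C_1,\dots,C_m$ of $r$ agents each, and an agent $y$. The edges are as follows.

- Each agent of $T$ listens to all of $C_1$.
- For $k<m$, each agent of $C_k$ listens to all of $T\cup C_{k+1}$.
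- Each agent of $C_m$ listens to all of $T\cup\{y\}$.
- Agent $y$ listens to $r$ agents of $T$.

This graph is strongly connected. Let $v=1$ on $T$, $v=1-z_k$ on $C_k$, and $v_y=r/(r+1-\alpha)$. The leaders are $y$, with gain one, and the agents of $C_m$, with the gain $\gamma$ defined by
$$(\gamma+1)(1-z_m)=r(z_{m+1}-z_m)+v_y.$$
As $z_{m+1}\ge1$, we have $\gamma>r-1\ge1$.

The entry of $L_Bv$ is $rz_1=\alpha$ on $T$, and $(r+1)v_y-r=\alpha v_y$ at $y$. On each $C_k$, including $C_m$, it is $r(z_{k+1}-z_k)-tz_k=\alpha(1-z_k)$. So $\lambda=\alpha$ by Lemma 1. The ordering $C_m,\dots,C_1,T,y$ gives $\lambda^*\ge r-1$. ∎

### 5.1. Convergence Rate Analysis of FSN Networks

**Theorem 3** (Loss of FSN). *On unit-weight directed networks, the loss of FSN is $(1+o(1))\,n\log\log n/\log n$.*

*Proof.* Fix $0<\varepsilon<1/2$, and put $r_0=n/((1-\varepsilon)^2\kappa)$. For the upper bound we use Lemma 3(1) in three cases.

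Case 1: $\lambda^*<r_0$. Then $\lambda^*/\lambda^{\rm FSN}<r_0$.

Case 2: $r_0\le\lambda^*\le2n$. Lemma 5 and $\kappa\log\kappa\sim\log n$ give
$$\frac{\lambda^*}{\lambda}\le2\Big(\frac{4\kappa}\varepsilon\Big)^{(1-\varepsilon)\kappa+1}=n^{1-\varepsilon+o(1)}=o(r_0).$$

Case 3: $\lambda^*>2n$. By Lemma 2, every gain is at least $\lambda^*-n\ge\lambda^*/2$. Lemma 1(1) with the all-ones vector gives $\lambda^*/\lambda\le2$.

For the lower bound, take $t=\lfloor\varepsilon n\rfloor$ and $r=\lfloor(1-2\varepsilon)n/\kappa\rfloor$. Then $\log(t/r)\sim\log\log n$. By (7), the network $\mathcal A(t,r,1/2)$ has at most $(1-\varepsilon+o(1))n$ agents. It has $\lambda^*\ge r-1$, and $\lambda^{\rm FSN}\le1$ by Lemma 3(2). Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

### 5.2. Limits of Distributed Neighbor Selection

**Theorem 4** (Loss of tempo rules). *On unit-weight directed networks, every tempo rule has loss at least $(\frac13-o(1))\,n\log\log n/\log n$. The $o(1)$ term does not depend on the rule.*

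*Proof.* Fix $0<\varepsilon<1/2$, and put $r=\lfloor(1-2\varepsilon)n/(3\kappa)\rfloor$ and $p=n-r$.

Build a network $\mathcal B$ with one agent at each depth $0,\dots,p-1$ and $r$ agents at depth $p$. Each agent at positive depth listens to the agent at the preceding depth. The agent $y$ at depth zero is the only leader. It has gain one and listens to all agents at depth $p$. Ordering by depth gives $\lambda^*\ge1$.

Consider a reduced network in which $y$ retains total weight $b>1/p$. Put $\nu=1/(bp)$, and let $f=(1-\nu)^{-k}$ at depth $k$. Apply the reduced matrix to $f$. At an agent $i$ of positive depth, the result is at most $\nu f_i$. At $y$, it is
$$1+b\big(1-(1-\nu)^{-p}\big)\le1-bp\nu=0.$$
By Lemma 1(2),
$$\text{the rate of this reduced network is at most }1/(bp).\tag{8}$$

In particular, the original rate $\alpha$ of $\mathcal B$ is at most $1/2$. The eigenvalue equations show that the tempo of $y$ relative to each neighbor is
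$$(1-\alpha)^p=\frac r{r+1-\alpha}.$$
Hence $1-p\alpha\le1-1/(2r+1)$, which gives $\alpha\ge n^{-2}$ for large $n$.

Now take $\mathcal A=\mathcal A(\lfloor\varepsilon n\rfloor,r,\alpha)$. Since $\log(r/\alpha)\le3\log n$, the bound (7) is at most $n$ for large $n$. Agent $y$ has the same view in $\mathcal A$ and $\mathcal B$, so it retains the same total weight $b$ in both.

If $b\ge r/p$, then (8) gives $\lambda^*/\lambda^R\ge r$ on $\mathcal B$. If $b<r/p$, the indicator of $y$ gives $\lambda^R\le1+b=1+o(1)$ on $\mathcal A$, where $\lambda^*\ge r-1$. In either case the loss is at least $(1-o(1))r$. Now let $\varepsilon\to0$. ∎

**Remark 3.** The convergence analysis in [1] gives all leaders a common gain. The asymptotic losses of FSN in the table remain valid under this restriction.

To see this, first lower $\gamma$ to $r-1$ in the example of Theorem 3. This does not raise $\lambda$, and $v$ remains constant on $T$. Each of the four FSN examples, including the second network of §3, then has an agent $y$ as in Lemma 3(2). The two unit-weight examples have integer gains at most $r=o(n)$.

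Replace each gain $\delta_i$ by two-way edges of total weight $\delta_i$ to new leaders with common gain $\Gamma$. One new leader suffices in the weighted cases, and $\max_i\delta_i$ new leaders suffice with unit edges. For large $\Gamma$, placing them first shows that $\lambda^*$ does not decrease.

By Lemma 1(2), the new rate is at most $\lambda$. As $\Gamma\to\infty$, the normalized eigenvector therefore tends to zero on the new leaders. Each limit point is a nonnegative eigenvector of the original $L_B$, hence a multiple of $v$. For large $\Gamma$, agent $y$ thus keeps none of its original neighbors, and $\lambda^{\rm FSN}\le\delta_y$ still holds with the original value of $\delta_y$.

## 6. An Extension to Algebraic Connectivity

The counting in Lemma 4 also applies without leaders. Let $\lambda_2$ denote the second smallest Laplacian eigenvalue of a simple graph. Fiedler [6] showed that the path minimizes it among connected graphs of a given order.

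A *$k$-tree* is built from a $k$-clique by repeatedly joining a new vertex to an existing $k$-clique. De Paula et al. [11] found by exhaustive search, for $k\le4$ and small $n$, that $P_n^k$ minimizes $\lambda_2$ in the subclass of $k$-path graphs. The next theorem proves this for all $k$ and $n$, in a class that contains all $k$-trees.

**Theorem 5.** *Let $k\ge1$ and $n\ge2$. Suppose the $n$ vertices of a simple graph $G$ can be ordered so that the $i$th has at least $\min\{k,i-1\}$ earlier neighbors. Then $\lambda_2(G)\ge\lambda_2(P_n^k)$, with equality only if $G\cong P_n^k$.*

*Proof.* Let $g$ be a unit eigenvector for $\lambda_2(G)$ with sum zero. Label the vertices so that $g_1\le\dots\le g_n$, and place $P_n^k$ on these labels. The word "earlier" still refers to the ordering in the hypothesis.

For real $\sigma<\tau$, define $H$, $K$ and $m$ from $g$ as in Lemma 4. The number of $H$–$K$ edges in $P_n^k$ is the number of pairs $(p,q)$ with
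$$1\le p\le|H|,\qquad1\le q\le|K|,\qquad p+q\le k+1-m.\tag{9}$$

Assign each such pair to the later of two vertices: the $p$th earliest in $H$ and the $q$th earliest in $K$. Suppose the $p$th vertex of $H$ is preceded by $q_0$ vertices of $K$ and by $m_0\le m$ vertices outside $H\cup K$. Its number of earlier $G$-neighbors in $K$ is at least
$$\min\{k,\,p-1+q_0+m_0\}-(p-1)-m_0\ \ge\ \min\{k+1-m-p,\ q_0\}.$$
The positive part of the right side is the number of pairs assigned to this vertex. The same holds with $H$ and $K$ exchanged. So $G$ has at least as many $H$–$K$ edges as $P_n^k$. Integrating over $\sigma<\tau$ as in (4) gives
$$\lambda_2(G)=g^\top L(G)g\ge g^\top L(P_n^k)g\ge\lambda_2(P_n^k).$$

Suppose equality holds. Then $g$ is an eigenvector of $L(P_n^k)$ with positive eigenvalue. Assume $g_i=g_{i+1}$ for some $i\ge k+1$. Subtracting rows $i$ and $i+1$ gives
$$(g_i-g_{i-k})+(g_{i+k+1}-g_i)=0,$$
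where the second term is absent if $i+k+1>n$. Both terms are nonnegative, so $g_{i-k}=\dots=g_{i+1}$. Repeating this down to $i=k+1$ gives $g_1=\dots=g_{k+2}$. Row one then forces $g_1=0$, which is impossible for the smallest entry of a nonzero vector with sum zero.

By symmetry, $g_i=g_{i+1}$ is also impossible for $i<n-k$. Ties therefore occur only among the vertices $i$ with $n-k\le i\le k+1$. These are adjacent to all other vertices of $P_n^k$.

Equality also means that the two $H$–$K$ edge counts agree for almost all $(\sigma,\tau)$. By inclusion–exclusion, $G$ and $P_n^k$ have equally many edges between any two distinct level sets of $g$. The graph $P_n^k$ is complete or empty between two level sets, and complete within each. Hence $G\subseteq P_n^k$. By hypothesis, $G$ has at least as many edges as $P_n^k$, so the graphs coincide. ∎

## 7. Concluding Remarks

This paper determined the worst-case loss of FSN on four classes of continuous-time networks, with sharp leading constants where the loss is finite. In each class, no tempo rule improves it by more than a constant factor. A larger worst-case improvement must use something outside Definition 1, such as extra messages, transient data, identifiers, randomization or repeated selection.

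The best constants for tempo rules remain open. Our lower bounds for general tempo rules use unequal leader gains, and we have not extended them to a common gain. Discrete-time networks were not treated.

## References

[1] L. Pan, H. Shao, M. Mesbahi, D. Li, Y. Xi. Structural adaptivity of directed networks. arXiv:2208.13223, 2022.

[2] H. Shao, L. Pan, M. Mesbahi, Y. Xi, D. Li. Distributed neighbor selection in multi-agent networks. arXiv:2107.12022, 2021.

[3] M. Pirani, S. Sundaram. On the smallest eigenvalue of grounded Laplacian matrices. arXiv:1406.2271, 2014.

[4] R. Wang, X. Zhou, W. Li, Z. Zhang. Maximizing the smallest eigenvalue of grounded Laplacian matrix. arXiv:2110.12576, 2021.

[5] A. Cvetković, V. Yu. Protasov. Maximal acyclic subgraphs and closest stable matrices. arXiv:1912.03783, 2019.

[6] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal* 23, 298–305, 1973.

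[7] A. R. Pruss. Discrete convolution-rearrangement inequalities and the Faber–Krahn inequality on regular trees. *Duke Mathematical Journal* 91, 463–514, 1998.

[8] D. Angluin. Local and global properties in networks of processors. *Proc. 12th ACM Symposium on Theory of Computing*, 82–93, 1980.

[9] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2012.

[10] A. Mitra, S. Sundaram. Byzantine-resilient distributed observers for LTI systems. *Automatica* 108, 108487, 2019.

[11] R. L. de Paula, C. M. Justel, C. S. Oliveira, M. S. Carauba. $k$-path graphs: experiments and conjectures about algebraic connectivity and $\alpha$-index. arXiv:2511.21524, 2025.
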